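# Sharp Convex-Order Inequalities for Dependent Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fractional coloring bounds the Laplace transform of a sum of dependent variables by that of an independent sum whose variances are multiplied by the fractional chromatic number $\chi_f$. For variables with Gaussian or Gaussian-dominated marginals, we prove this comparison for *every convex function of the whole sample*, with no loss in the constant. Joint Gaussianity is not assumed. The main step is to show that Fernique's functional is concave in the covariance matrix, which we do through an $L^2$ estimate for 2-forms. We obtain a convex-order version of Janson's inequality with an optimal constant, a deviation inequality for suprema that does not split them over color classes, and risk bounds for bipartite ranking.

## 1. Introduction

The Central Lemma of Ralaivola & Amini (2015) controls a sum of arbitrarily coupled terms, one per color class, by means of free weights $p_1,\dots,p_J$. It concerns exponential moments of real variables, so a supremum must first be split into one supremum per color class. We ask whether the lemma has a vector form that makes this splitting unnecessary. In the Gaussian case it does: however the vectors $Y_j\sim\mathcal N(0,\Sigma_j)$ are coupled,

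$$\mathbb E\,\Phi\Big(\sum_j Y_j\Big)\le \mathbb E\,\Phi(Y),\qquad Y\sim\mathcal N\Big(0,\sum_j\frac{\Sigma_j}{p_j}\Big),\tag{1}$$

for every convex $\Phi$ and all positive weights $p_j$ that sum to one.

**Related Works.** The coloring method is due to Janson (2004), and Pelekis et al. (2015) recast it as a Hölder inequality. Usunier et al. (2006) used it to define the fractional Rademacher complexity. Ralaivola & Amini (2015) localized that complexity and proved a Talagrand inequality for the split supremum, and Shao & Wu (2025) treated several graphs at once. Zhang & Amini (2022) survey the area.

The closest result we know comes from chaining. Talagrand's (1987) majorizing measure theorem compares sub-Gaussian and Gaussian suprema. Van Handel (2025), building on Fernique (1976) and Liu (2025), extended that comparison to all convex functions. This gives (1) with $Y$ replaced by $CY$ for a universal constant $C$. No comparison that uses only sub-Gaussianity can give $C=1$, since a random sign already forces $C\ge\sqrt{\pi/2}$. We borrow from these works the idea of fixing the law of the maximizing index, but we use no chaining.

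Our analytic tool is a real-variable form of the $L^2$ estimates of Hörmander (1965) and Demailly (1982). Its analogue one degree lower is the variance inequality of Brascamp & Lieb (1976); see Cordero-Erausquin (2005). Variations of Gaussian partitions, described by fluxes through their walls, also appear in Milman & Neeman (2022).

**Contributions.** First, we prove that Fernique's functional is concave in the covariance, and we deduce (1). We know of no earlier statement of either fact. Second, we show that a dependent sample with Gaussian-dominated marginals is dominated by $\sqrt{\chi_f}$ times an independent Gaussian sample. The constant is attained, both for Gaussian and for bounded variables. Third, we derive bounds for bipartite ranking with pairs that need not be identically distributed.

**Organization of the paper.** Section 2 poses the question and Section 3 collects definitions. Section 4 proves the inequalities, and Section 5 applies them to ranking.

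## 2. Statement of the Problem

Let $X=(X_1,\dots,X_N)$ have standard Gaussian coordinates and dependency graph $G$, and let $g$ be a standard Gaussian vector. The coloring method gives $\mathbb E e^{\langle t,X\rangle}\le e^{\chi_f|t|^2/2}$. Thus each linear form of $X$ behaves no worse than the same form of $\sqrt{\chi_f}\,g$.

For a supremum over a bounded set $T\subset\mathbb R^N$, the method takes a fractional cover $\{(\mathcal C_j,\omega_j)\}$ and writes

$$\sup_{t\in T}\langle t,X\rangle\le\sum_j\omega_j\sup_{t\in T}\sum_{n\in\mathcal C_j}t_nX_n.\tag{2}$$

The mean of the right-hand side is a Gaussian version of the fractional Rademacher complexity. Its ratio to $\mathbb E\sup_{t\in T}\langle t,g\rangle$ can approach $\chi_f$. This happens when $T$ is the standard basis, there are $\chi_f$ color classes of equal size, and $N\to\infty$.

We ask whether, on the other hand,

$$\mathbb E\,\Phi(X)\le\mathbb E\,\Phi(\sqrt{\chi_f}\,g)\quad\text{for every convex }\Phi.\tag{3}$$

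If $X$ is jointly Gaussian, (3) follows by comparing covariances. In general it is not evident even for two colors. In that case $X=(U,V)$, where $U$ and $V$ are standard Gaussian vectors and $V$ may be any measure-preserving function of $U$. Convexity alone gives the factor $2$, whereas (3) claims $\sqrt2$.

## 3. Notation and Background Results

### 3.1. Notation

We write $[N]=\{1,\dots,N\}$, and $\Pi_J$ for the set of probability vectors on $[J]$ with positive entries. The letter $g$ denotes a standard Gaussian vector, and $\gamma$ denotes both its law and its density. The adjoint of $\partial_i$ in $L^2(\gamma)$ is $\partial_i^*=x_i-\partial_i$. Since $\partial_l\partial_i^*-\partial_i^*\partial_l=\delta_{il}$, all $a,b\in C_c^\infty$ satisfy

$$\int\partial_i^*a\;\partial_l^*b\,d\gamma=\delta_{il}\int ab\,d\gamma+\int\partial_la\;\partial_ib\,d\gamma.\tag{4}$$

### 3.2. Convex Order and Fernique's Functional

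**Definition 1** (Convex order). For integrable random vectors, $X\le_{\rm cx}Y$ means that $\mathbb E\Phi(X)\le\mathbb E\Phi(Y)$ for every real-valued convex $\Phi$.

By monotone convergence, it suffices to test maxima of finitely many affine functions. The order is preserved by linear maps. It is also preserved by forming vectors of independent blocks, as one sees by replacing the blocks one at a time.

**Definition 2** (Fernique's functional). For $\mu\in\Pi_m$ and a positive semidefinite $m\times m$ matrix $\Sigma$, let

$$F_\mu(\Sigma)=\inf_{b\in\mathbb R^m}\Big\{\mathbb E\max_{i\in[m]}\big((\Sigma^{1/2}g)_i+b_i\big)-\langle\mu,b\rangle\Big\}.\tag{5}$$

By Kantorovich duality, this is the largest value of $\mathbb E\,Y_I$ over couplings of $Y\sim\mathcal N(0,\Sigma)$ and $I\sim\mu$.

The infimum in (5) is attained. Indeed, we may normalize $\max_ib_i=0$, and the objective is then at least $\sum_i\mu_i|b_i|$. Also, $F_\mu$ is continuous, because $|F_\mu(\Sigma)-F_\mu(\Sigma')|\le\mathbb E\|(\Sigma^{1/2}-\Sigma'^{1/2})g\|_\infty$.

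### 3.3. Dependency Graph

**Definition 3** (Fractional cover). A fractional cover of a graph $G$ on $[N]$ is a family $\{(\mathcal C_j,\omega_j)\}_{j\in[J]}$ of independent sets and positive weights such that $\sum_{j:n\in\mathcal C_j}\omega_j=1$ for every $n$. The least possible value of $\sum_j\omega_j$ is $\chi_f$.

**Definition 4** (Dependency graph). We call $G$ a dependency graph of $(X_n)_{n\in[N]}$ if the variables $(X_n)_{n\in\mathcal C}$ are mutually independent for every independent set $\mathcal C$ of $G$.

This is the property that coloring arguments use. It holds in particular when disjoint sets of vertices with no edge between them carry independent subfamilies.

## 4. New Comparison Inequalities

### 4.1. A Weighted $L^2$ Estimate

In this subsection, $\varphi$ is a smooth function on $\mathbb R^m$ whose Hessian $H=\nabla^2\varphi$ satisfies $cI\preceq H\preceq CI$ for some $c,C>0$. We regard $H$ as a Riemannian metric and give differential forms the inner product $(\alpha,\beta)=\int\langle\alpha,\beta\rangle_H\,d\gamma$. Let $d^*$ be the formal adjoint of $d$ for this inner product.

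For 1-forms, $\langle u,u'\rangle_H=u^\top H^{-1}u'$. A 2-form $\beta$ is an antisymmetric matrix field, and we put $\Omega=H^{-1}\beta H^{-1}$. Repeated indices are summed in this subsection, so that

$$\langle du,\beta\rangle_H=\partial_iu_j\,\Omega^{ij}.\tag{6}$$

**Lemma 1.** *Every smooth compactly supported 2-form $\beta$ satisfies*

$$\|d^*\beta\|^2+\|d\beta\|^2\ge\int\operatorname{tr}(\Omega H\Omega^\top)\,d\gamma.$$

*Proof.* By (6), $d^*\beta=Hy$ with $y^j=\partial_i^*\Omega^{ij}$. The third derivatives $\partial_iH_{jk}$ are symmetric in all their indices and $\Omega$ is antisymmetric, so $(Hy)_k=\partial_i^*(H_{kj}\Omega^{ij})$. Then (4) gives

$$\|d^*\beta\|^2=\int\partial_i^*(H_{kj}\Omega^{ij})\,\partial_l^*\Omega^{lk}\,d\gamma=\int\big(\operatorname{tr}(\Omega H\Omega^\top)+R\big)\,d\gamma,$$

where

$$R=\partial_l(H_{kj}\Omega^{ij})\,\partial_i\Omega^{lk}=H_{kj}\,\partial_l\Omega^{ij}\,\partial_i\Omega^{lk}.$$

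The last equality holds because $\partial_lH_{kj}$ is symmetric in $k,l$.

The third derivatives also cancel in the cyclic sum $(d\beta)_{lij}=\partial_l\beta_{ij}+\partial_i\beta_{jl}+\partial_j\beta_{li}$. Hence

$$(d\beta)_{lij}=Q_{lij}+Q_{ijl}+Q_{jli},\qquad Q_{lij}=H_{ia}H_{jb}\,\partial_l\Omega^{ab}.$$

Both $R$ and $|d\beta|_H^2$ are invariant under linear changes of coordinates. We may therefore compute them at a given point in coordinates where $H=I$. There,

$$R=Q_{lij}Q_{ilj}=-Q_{lij}Q_{ijl},\qquad|d\beta|_H^2=\tfrac16\sum_{l,i,j}(d\beta)_{lij}^2=\tfrac12Q_{lij}Q_{lij}+Q_{lij}Q_{ijl}.$$

Thus $R+|d\beta|_H^2\ge0$ everywhere. □

**Proposition 1.** *Let $A$ be a symmetric matrix, and let $v$ be a smooth compactly supported vector field with $\operatorname{div}(\gamma v)=0$. Then*

$$\Big(\int\langle HAx,v\rangle\,d\gamma\Big)^2\le\int\operatorname{tr}(AHA)\,d\gamma\cdot\int\langle Hv,v\rangle\,d\gamma.\tag{7}$$

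*Proof.* Let $\alpha$ be the 1-form $HAx$, and put $\tau=\int\operatorname{tr}(AHA)\,d\gamma$. By (6) and the symmetry of third derivatives,

$$\langle d\alpha,\beta\rangle_H=\operatorname{tr}(HA\Omega)=\operatorname{tr}\big((H^{1/2}A)(\Omega H^{1/2})\big).$$

The Cauchy–Schwarz inequality and Lemma 1 give, for smooth compactly supported $\beta$,

$$(d\alpha,\beta)^2\le\tau\,\big(\|d^*\beta\|^2+\|d\beta\|^2\big).$$

By the Riesz representation theorem, there is a pair $(u,\eta)$ in the $L^2$ closure of the pairs $(d^*\beta,d\beta)$ such that $\|u\|^2+\|\eta\|^2\le\tau$ and

$$du+d^*\eta=d\alpha\tag{8}$$

in the sense of distributions.

We claim that $d^*\eta=0$. The 3-form $\eta$ is a limit of exact forms, so $d\eta=0$. Applying $d$ to (8) gives $dd^*\eta=0$. Hence $(dd^*+d^*d)\eta=0$. This operator differs from the Hodge Laplacian of $H$ by lower-order terms with smooth coefficients. By interior elliptic regularity, $\eta$ is smooth.

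We now use a cutoff argument going back to Gaffney (1954). The form $\theta=d^*\eta$ is smooth and closed. For $\zeta\in C_c^\infty$,

$$\|\zeta\theta\|^2=\big(d(\zeta^2\theta),\eta\big)=2(d\zeta\wedge\zeta\theta,\eta)\le2c^{-1/2}\|\nabla\zeta\|_\infty\|\zeta\theta\|\,\|\eta\|.$$

Take $\zeta=1$ on larger and larger balls, with $\|\nabla\zeta\|_\infty\to0$. This gives $\theta=0$.

Consequently $\alpha-u$ is closed. Its mollifications are gradients, so they integrate to zero against the divergence-free field $\gamma v$. Passing to the limit,

$$\Big|\int\langle\alpha,v\rangle\,d\gamma\Big|=\Big|\int\langle u,v\rangle\,d\gamma\Big|\le\|u\|\Big(\int\langle Hv,v\rangle\,d\gamma\Big)^{1/2}.$$

Since $\|u\|^2\le\tau$, this is (7). □

### 4.2. Concavity of Fernique's Functional

**Theorem 1.** *For every $\mu\in\Pi_m$, the function $F_\mu$ is concave on the positive semidefinite cone.*

*Proof.* The case $m=1$ is trivial, so let $m\ge2$. By continuity, it suffices to treat segments of positive definite matrices. Fix a positive definite $\Sigma$ and a symmetric $B$. By Lemma 2 (Appendix A), it is enough to find a smooth local majorant of $s\mapsto F_\mu(\Sigma+sB)$ that touches it at $s=0$ and has nonpositive second derivative there.

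*Step 1: a family of majorants.* Let $r_1,\dots,r_m$ be the rows of $M=\Sigma^{1/2}$, let $A=\frac12M^{-1}BM^{-1}$, and let $b$ attain the infimum in (5). Put

$$\ell_i(x)=\langle r_i,x\rangle+b_i,\qquad\varphi=\max_i\ell_i.$$

For a vector $z\in\mathbb R^m$ to be chosen later, define

$$K(s)=\mathbb E\,\varphi\big((I+2sA)^{1/2}g-sz\big).$$

The vector $M(I+2sA)^{1/2}g$ has covariance $\Sigma+sB$. Using $b-sMz$ in (5), we get for small $s$

$$F_\mu(\Sigma+sB)\le K(s)-\langle\mu,b-sMz\rangle,$$

with equality at $s=0$. The function $K$ is smooth, being the integral of $\varphi$ against a smooth family of Gaussian densities. It remains to find $z$ such that $K''(0)\le0$.

*Step 2: the second derivative.* For vector fields $u,v$, each the sum of an affine field and a smooth compactly supported one, set

$$[u,v]=\sum_{k,l}\int\varphi\;\partial_k\partial_l(\gamma u_kv_l)\,dx,\qquad\tau=\sum_k[Ae_k,Ae_k].$$

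We claim that

$$K''(0)=[Ax-z,Ax-z]-\tau,\tag{9}$$

and that

$$[Ax,v]^2\le\tau\,[v,v]\quad\text{whenever }v\in C_c^\infty\text{ and }\operatorname{div}(\gamma v)=0.\tag{10}$$

First replace $\varphi$ by $\varphi_\varepsilon=\varphi*\rho_\varepsilon+\varepsilon|x|^2$, where $\rho_\varepsilon$ is a mollifier at scale $\varepsilon$. Since $\varphi$ is convex and Lipschitz, $\varphi_\varepsilon$ meets the assumptions of Section 4.1. For this function, $[u,v]=\int\langle Hu,v\rangle\,d\gamma$, so (10) is Proposition 1. Identity (9) follows from the expansion $(I+2sA)^{1/2}=I+sA-\frac{s^2}2A^2+O(s^3)$ and from Gaussian integration by parts:

$$\mathbb E\langle\nabla\varphi_\varepsilon(g),A^2g\rangle=\mathbb E\operatorname{tr}(AHA).$$

Each of $K''(0)$, $\tau$ and $[u,v]$ is the integral of $\varphi_\varepsilon$ against a fixed Schwartz function. Moreover, $|\varphi_\varepsilon-\varphi|=O(\varepsilon)(1+|x|^2)$. Letting $\varepsilon\to0$ proves (9) and (10) for $\varphi$.

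*Step 3: the choice of $z$.* Define the cells, walls and unit normals

$$O_i=\{\ell_i>\ell_k\ \ \forall k\ne i\},\qquad W_{ij}=\{\ell_i=\ell_j>\ell_k\ \ \forall k\ne i,j\},\qquad\nu_{ij}=\frac{r_i-r_j}{|r_i-r_j|}.$$

All cells and walls are nonempty, because $M$ is invertible. Since $\nabla\varphi=r_i$ on $O_i$, the divergence theorem gives

$$[u,v]=\sum_{i<j}|r_i-r_j|\int_{W_{ij}}\langle u,\nu_{ij}\rangle\langle v,\nu_{ij}\rangle\,\gamma\,dS.\tag{11}$$

In particular, $[\cdot,\cdot]$ is positive semidefinite.

Choose $z$ to minimize the nonnegative quadratic function $[Ax-z,Ax-z]$, and put $\bar v(x)=Ax-z$. Then $[\bar v,z']=0$ for every constant field $z'$. Taking $z'=M^{-1}e_i$ in (11) shows that $\gamma\bar v$ has no net flux into any cell:

$$\sum_{j\ne i}\int_{W_{ij}}\langle\bar v,\nu_{ij}\rangle\,\gamma\,dS=0\qquad\text{for all }i.\tag{12}$$

*Step 4: approximation by divergence-free fields.* For $i<j$, choose $q_{ij}\in C_c^\infty(W_{ij})$ close to $\langle\bar v,\nu_{ij}\rangle$ in $L^2(\gamma\,dS)$ and with the same integral against $\gamma\,dS$. For $y$ in the hyperplane containing $W_{ij}$ and $h\in\mathbb R$, set

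$$U_{ij}(y+h\nu_{ij})=\gamma(y)\,q_{ij}(y)\,\zeta(h)\,\nu_{ij}.$$

Here $\zeta\in C_c^\infty(\mathbb R)$ equals $1$ near $0$. We take its support so small that $U_{ij}$ is supported in the open set $O_i\cup W_{ij}\cup O_j$.

Let $U=\sum_{i<j}U_{ij}$. Its divergence has compact support inside the union of the open cells. By (12), this divergence integrates to zero over each cell. The cells are convex, so Lemma 3 provides fields $U_i\in C_c^\infty(O_i)$ with $\operatorname{div}U_i=\operatorname{div}U$ on $O_i$. The field

$$v=\frac1\gamma\Big(U-\sum_iU_i\Big)$$

is then admissible in (10), and $\langle v,\nu_{ij}\rangle=q_{ij}$ on $W_{ij}$.

By (11), $[v-\bar v,v-\bar v]$ can be made arbitrarily small, so (10) also holds for $\bar v$. Since $[z,\bar v]=0$,

$$[\bar v,\bar v]^2=[Ax,\bar v]^2\le\tau\,[\bar v,\bar v].$$

Hence $[\bar v,\bar v]\le\tau$, and (9) gives $K''(0)\le0$. □

Theorem 1 has a consequence for optimal transport. Let $\lambda=\sum_i\mu_i\delta_{t_i}$, and let $L$ be the matrix with rows $t_i$. Then

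$$W_2^2\big(\lambda,\mathcal N(0,\Sigma)\big)=\sum_i\mu_i|t_i|^2+\operatorname{tr}\Sigma-2F_\mu(L\Sigma L^\top).$$

By approximation, $\Sigma\mapsto W_2^2(\lambda,\mathcal N(0,\Sigma))$ is convex for *every* law $\lambda$ with finite second moment. This is classical when $\lambda$ is Gaussian.

### 4.3. The Central Lemma in Convex Order

**Theorem 2.** *Let $Y_1,\dots,Y_J$ be random vectors in $\mathbb R^d$ with an arbitrary joint law, such that $Y_j\le_{\rm cx}\mathcal N(0,\Sigma_j)$ for each $j$. Then, for all $p\in\Pi_J$,*

$$\sum_jY_j\le_{\rm cx}\mathcal N(0,\Sigma),\qquad\Sigma=\sum_j\frac{\Sigma_j}{p_j}.$$

*Proof.* It suffices to test a maximum of finitely many affine functions. After applying a linear map to all the vectors, we may take $\Phi(x)=\max_{i\in[m]}(x_i+b_i)$.

Let $I$ be the first index attaining the maximum in $\Phi(\sum_jY_j)$, and let $\mu$ be its law. Deleting indices with $\mu_i=0$ leaves $\mathbb E\Phi(\sum_jY_j)$ unchanged and can only decrease $\Phi$. So we may assume that $\mu\in\Pi_m$. For every $b'\in\mathbb R^m$,

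$$\mathbb E(Y_j)_I+\langle\mu,b'\rangle\le\mathbb E\max_i\big((Y_j)_i+b'_i\big)\le\mathbb E\max_i\big((\Sigma_j^{1/2}g)_i+b'_i\big).$$

Hence $\mathbb E(Y_j)_I\le F_\mu(\Sigma_j)=p_jF_\mu(\Sigma_j/p_j^2)$, the equality being by scaling. Theorem 1 and (5) now give

$$\mathbb E\Phi\Big(\sum_jY_j\Big)\le\sum_jp_jF_\mu\Big(\frac{\Sigma_j}{p_j^2}\Big)+\langle\mu,b\rangle\le F_\mu(\Sigma)+\langle\mu,b\rangle\le\mathbb E\Phi(\Sigma^{1/2}g).\qquad\square$$

### 4.4. Comparison and Concentration for Dependent Variables

**Theorem 3** (Janson's Inequality in Convex Order). *Let $X_1,\dots,X_N$ be random vectors with dependency graph $G$, and suppose that $X_n\le_{\rm cx}\mathcal N(0,\Gamma_n)$. Let $G_n\sim\mathcal N(0,\Gamma_n)$ be independent. Then*

$$(X_1,\dots,X_N)\le_{\rm cx}\sqrt{\chi_f}\,(G_1,\dots,G_N).\tag{13}$$

*If $X_n$ is real, centered, and takes values in an interval of length $c_n$, one may take $\Gamma_n=\pi c_n^2/8$.*

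*Proof.* Take a fractional cover of total weight $\chi_f$. Let $P_j$ be the projection onto the blocks indexed by $\mathcal C_j$, and let $\Gamma=\operatorname{diag}(\Gamma_1,\dots,\Gamma_N)$. Then $\sum_j\omega_jP_j=I$. By independence within $\mathcal C_j$,

$$\omega_jP_jX\le_{\rm cx}\mathcal N(0,\omega_j^2P_j\Gamma).$$

Apply Theorem 2 with $p_j=\omega_j/\chi_f$. The resulting covariance is $\chi_f\sum_j\omega_jP_j\Gamma=\chi_f\Gamma$. The last assertion is Lemma 4. □

This proves (3). Both constants are attained whenever $G$ has a clique $S$ of size $\chi_f$, for instance on every perfect graph. To see this, take $\Phi(x)=|\sum_{n\in S}x_n|$, and let the variables on $S$ be identical and independent of the others. If their common value is standard Gaussian, both sides of (13) give $\chi_f\sqrt{2/\pi}$. If it is a random sign, so that $\Gamma_n=\pi/2$, both sides give $\chi_f$.

**Theorem 4.** *Let the real variables $X_n\le_{\rm cx}\mathcal N(0,\sigma_n^2)$ have dependency graph $G$, and let $T\subset\mathbb R^N$ be bounded. Define*

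$$Z=\sup_{t\in T}\sum_nt_nX_n,\qquad w=\mathbb E\sup_{t\in T}\sum_nt_n\sigma_ng_n,\qquad v=\sup_{t\in T}\sum_nt_n^2\sigma_n^2.$$

*Then $\mathbb EZ\le\sqrt{\chi_f}\,w$ and, for all $x>0$,*

$$\mathbb P\Big(Z>\sqrt{\chi_f}\,\big(w+\sqrt{2vx}\big)\Big)\le e^{-x}.\tag{14}$$

*Proof.* For $\lambda\ge0$, both $Z$ and $e^{\lambda Z}$ are convex functions of $X$. Theorem 3 gives the bound on $\mathbb EZ$. Together with Lemma 5, it also gives

$$\log\mathbb Ee^{\lambda Z}\le\lambda\sqrt{\chi_f}\,w+\lambda^2\chi_fv/2.$$

Apply Markov's inequality and optimize over $\lambda$. □

In the example of Section 2, the bound on $\mathbb EZ$ improves on (2) by a factor that tends to $\sqrt{\chi_f}$. For product sets such as the cube, (2) is better, so the two bounds are complementary.

Theorem 3 says that the effective sample size is at least $N/\chi_f$ for every convex criterion. That reading does not extend to arbitrary empirical processes, even up to a constant.

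**Proposition 2.** *Let $k\ge2$ be an integer and $\varepsilon>0$. There are a sample with $\chi_f=k$ and average marginal $P$, and a finite class of indicators $f$, such that*

$$\mathbb E\sup_f\Big(\frac1N\sum_nf(X_n)-Pf\Big)\ge1-\varepsilon,$$

*while the same quantity for $N/k$ independent draws from $P$ is at most $1/k+\varepsilon$.*

*Proof.* Let $G$ be complete $k$-partite with parts of size $m$. Give its edges independent uniform labels in $[q]$, and let $X_n$ record $n$ and the labels of the edges at $n$. For each labeling, include in the class the indicator of the $N$ observations it produces. Every such $f$ has $Pf\le1/q$, and one of them equals $1$ on the whole sample.

Now take $m$ independent draws from $P$. With probability at least $1-m^2/q$, no two draws from different parts agree on their common edge. In that case each $f$ equals $1$ on draws from at most one part. The expected largest number of draws in a part is at most $m/k+\sqrt m$, since the variances of the counts sum to at most $m$. Choose $m$ large, and then $q$ large. □

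## 5. Induced Risk Bounds for Bipartite Ranking

Consider two groups of items, of sizes $n_+\le n_-$, and put $N=n_+n_-$. The comparison of items $i$ and $j$ has outcome $Y_{ij}\in[0,1]$ with mean $\theta_{ij}$. We assume that comparisons involving pairwise disjoint pairs of items are mutually independent. An example is $Y_{ij}=\mathbb I_{S_i>S'_j}$ for independent scores with arbitrary laws, in which case the average of $Y$ is the empirical AUC. Unlike in Ralaivola & Amini (2015), the items are fixed and the pairs need not be identically distributed.

The matchings $\{(i,j):j-i\equiv k\bmod n_-\}$ form a cover, and each row is a clique. Hence $\chi_f=n_-$, and Theorem 3 gives

$$X=Y-\theta\le_{\rm cx}\sqrt{\pi n_-/8}\;g.\tag{15}$$

Let $\mathcal H$ be a class of prediction matrices $h\in[0,1]^{n_+\times n_-}$, with empirical and true risks

$$\hat R(h)=\frac1N\sum_{i,j}\big(h_{ij}(1-Y_{ij})+(1-h_{ij})Y_{ij}\big),\qquad R(h)=\mathbb E\hat R(h).$$

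Fix $h^*\in\mathcal H$. With $|\cdot|$ the Frobenius norm, define

$$\mathcal H_r=\{h\in\mathcal H:|h-h^*|^2\le rN\},\qquad\mathcal W(r)=\frac1{\sqrt N}\,\mathbb E\sup_{h\in\mathcal H_r}\langle h-h^*,g\rangle.$$

This local complexity involves no cover.

**Proposition 3.** *For all $r,x>0$, with probability at least $1-e^{-x}$, every $h\in\mathcal H_r$ satisfies*

$$R(h)-R(h^*)\le\hat R(h)-\hat R(h^*)+\sqrt{\frac{\pi}{2n_+}}\,\Big(\mathcal W(r)+\sqrt{2rx}\Big).$$

*Proof.* The true and empirical excess risks differ by $\frac2N\langle h-h^*,X\rangle$. Apply (14) with $\sigma_n^2=\pi/8$. □

The convex order also controls squared errors. Let $\hat\theta$ be the projection of $Y$ onto a closed convex set $\mathcal K$, such as the matrices that are monotone in both indices. For $u\in\mathcal K$, let $\mathcal T_u$ be the cone generated by $\mathcal K-u$. Put

$$\Phi_u(y)=\sup\{\langle h,y\rangle:h\in\mathcal T_u,\ |h|\le1\},$$

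and let $\delta(u)=\mathbb E\Phi_u(g)^2$ be the statistical dimension of this cone.

**Proposition 4.** *The least-squares estimator satisfies*

$$\frac1N\,\mathbb E|\hat\theta-\theta|^2\le\inf_{u\in\mathcal K}\Big\{\frac1N|u-\theta|^2+\frac\pi8\cdot\frac{\delta(u)}{n_+}\Big\}.$$

*Proof.* As in Bellec (2018), the projection inequality $|u-Y|^2\ge|\hat\theta-Y|^2+|\hat\theta-u|^2$ gives

$$|\hat\theta-\theta|^2-|u-\theta|^2\le2\langle X,\hat\theta-u\rangle-|\hat\theta-u|^2\le\Phi_u(X)^2.$$

The function $\Phi_u^2$ is convex, so (15) applies. □

If the noise instead has $\mathcal N(0,\sigma^2)$ marginals, the same proof gives $\sigma^2$ in place of $\pi/8$. Equality then holds when $X_{ij}=\sigma g_i$, $\mathcal K$ consists of the matrices that are constant along rows, and $\theta\in\mathcal K$.

## 6. Conclusion

For Gaussian-dominated variables, the variance factor $\chi_f$ that coloring gives for linear statistics is valid, unchanged, for all convex statistics. The reason is the concavity of Fernique's functional in the covariance. Proposition 2 shows that arbitrary samples have no such effective size. It would be interesting to know whether an exact analogue of Theorem 2 holds for other families, such as the symmetric stable laws.

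## A. Technical Results

**Lemma 2.** *Let $f$ be continuous on an interval. Suppose that near each interior point $s_0$ there is a $C^2$ function $\psi\ge f$ with $\psi(s_0)=f(s_0)$ and $\psi''(s_0)\le0$. Then $f$ is concave.*

*Proof.* Otherwise $f$ falls below one of its chords $\ell$ on some interval $[a,b]$. For small $\varepsilon>0$, the function $f-\ell+\varepsilon(s-a)(b-s)$ then has an interior minimum point $s_0$. With $f$ replaced by $\psi$, the point $s_0$ is still a local minimum, but the second derivative there is at most $-2\varepsilon$. □

**Lemma 3** (Theorem 17.30 of Lee (2013)). *If $O\subset\mathbb R^m$ is open and connected, every $h\in C_c^\infty(O)$ with $\int h\,dx=0$ is the divergence of a field in $C_c^\infty(O;\mathbb R^m)$.*

**Lemma 4.** *A centered variable $X$ with values in an interval of length $c$ satisfies $X\le_{\rm cx}\mathcal N(0,\pi c^2/8)$.*

*Proof.* This is standard. Assume that $X$ is not identically zero. Bounding a convex function by its chord gives $X\le_{\rm cx}c(B-p)$, where $B$ is Bernoulli with some parameter $p\in(0,1)$. Write $B=\mathbb I_{g>z}$ with $g$ scalar. Then

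$$B-p=\frac{p(1-p)}{\gamma(z)}\,\mathbb E[g\mid B].$$

A square contains its inscribed disc, so $1-4p(1-p)=\mathbb P(|g|\le|z|)^2\ge1-e^{-z^2/2}$. Hence $p(1-p)/\gamma(z)\le\sqrt{\pi/8}$, and Jensen's inequality concludes. □

**Lemma 5** (Theorem 5.5 of Boucheron et al. (2013)). *If $\Phi$ is $L$-Lipschitz, then $\log\mathbb Ee^{\lambda(\Phi(g)-\mathbb E\Phi(g))}\le\lambda^2L^2/2$ for all real $\lambda$.*
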